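# TRANSFORMATION OF VECTOR OBSERVATIONS IN STOCHASTIC APPROXIMATION: THE COST OF PRESERVING CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider in $R^d$ the procedure

$$X_{n+1}=X_n-a_nh(f(X_n)+V_n)$$

with one fixed transformation $h$. The errors have independent coordinates with a known positive symmetric density $g$ satisfying a $\chi^2$ regularity condition. For $d=1$, Abdelhamid showed that $h=-g'/g$ attains the Cramér–Rao bound $1/I(g)$ and, for the usual densities, preserves almost sure convergence.

For $d\ge2$ these two aims conflict. Under moment and nondegeneracy conditions on $h$, we characterize the transformations which give convergence for every Lipschitz $C^1$ function $f$ such that $f(x)\cdot(x-\theta)\ge c|x-\theta|^2$ for some $c>0$. At unit slope, their asymptotic variance per coordinate is at least $1/J_d$, where

$$J_d=E\,\frac{d}{\Lambda_1+\dots+\Lambda_d}$$

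and the $\Lambda_i$ are independent copies of a positive random variable determined by $g$.

If the translates of $g$ form a complete family, the bound tends to the variance of $g$ as $d\to\infty$, so the whole gain from transforming the observations disappears. For Cauchy errors we find the optimal transformation in every dimension. Its variance equals the bound and is asymptotic to $2d/\pi$, whereas $1/I(g)=2$. The bound is also asymptotically attained for regularly varying densities with tail index in $(0,2)$.

## CHAPTER 1

## INTRODUCTION AND SUMMARY

Let $\theta$ be the root of an unknown function $f:R^d\to R^d$. The Robbins–Monro (RM) procedure with transformed observations is

$$X_{n+1}=X_n-a_nh(Y_n),\qquad Y_n=f(X_n)+V_n,\qquad n=1,2,\dots \tag{1.1}$$

Abdelhamid (1971, 1973) treated $d=1$ in two steps. He first asked for which $h$ the RM conditions on $f$ still give almost sure (a.s.) convergence (1971, Remark 2.6 and Lemma 2.9). He then minimized the asymptotic variance and obtained $h=-g'/g$, where $g$ is the error density. In his examples the first step costs nothing, and (1.1) is asymptotically efficient. Anbar (1973) found the same transformation, and Fabian (1973) treated unknown $g$.

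We carry out the same two steps for $d\ge2$, with independent error coordinates of density $g$. The sign condition on $f$ takes its usual vector form (cf. Sacks (1958)):

$$f(x)\cdot(x-\theta)\ge c|x-\theta|^2\quad\text{for some } c>0 \text{ and all } x. \tag{1.2}$$

Let $v_d$ be the infimum of the asymptotic variance per coordinate, at unit slope, over the transformations which give convergence for all Lipschitz $C^1$ functions satisfying (1.2). The Cramér–Rao bound per coordinate is $1/I(g)$ in every dimension. Under the regularity conditions of §2.1 and §2.2 we prove the following.

1. A transformation preserves convergence if and only if $Eh(t+V)=\phi(t)Ht$ for a positive scalar function $\phi$ and a symmetric positive definite matrix $H$ (Theorem 2.4). No bounded coordinatewise transformation does so.

2. We have $v_d\ge1/J_d$, where $J_d$ is built from a one-dimensional spectral measure (Theorem 3.6). If the translates of $g$ are complete, then $v_d>1/I(g)$ for every $d\ge2$ unless $g$ is normal, and $v_d$ tends to the variance of $g$, finite or not (Theorem 3.7).

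3. For standard Cauchy errors, $v_d=1/J_d$ for every $d\ge 2$, and an optimal transformation is
$$h_i(y)=\frac{y_i}{d+|y|^2}\left(1+\frac1{\sqrt{d+|y|^2-y_i^2}}\right),\qquad i=1,\dots,d \tag{1.3}$$
(Theorem 4.1). At $d=1$ this formula gives Abdelhamid's $2y/(1+y^2)$.

4. For regularly varying densities with tail index in $(0,2)$, we have $v_d\sim1/J_d$, and we find its exact asymptotic value (Theorem 4.2).

The closest multidimensional work known to us concerns gradient methods. Polyak and Tsypkin (1980) obtained the optimality of the score in that setting. Jakovetić et al. (2023) and Armacki et al. (2024) proved convergence of nonlinear stochastic gradient descent under symmetric heavy-tailed errors, using the positivity of $t\cdot Eh(t+V)$. Theorem 2.4 shows that under (1.2) much more is needed. Examples of divergence of the sign method, in other settings, were given by Karimireddy et al. (2019). We know of no earlier determination of the variance which preservation of convergence forces when $d\ge2$.

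Two of our tools are borrowed. The Hilbert space spanned by likelihood ratios comes from the theory of locally best unbiased estimation (Barankin (1949), Parzen (1959)). Obtaining a prescribed mean function by deconvolution is familiar from measurement error models (cf. Stefanski (1989)).

Our lower bound concerns one fixed $h$ which must serve the whole class (1.2). It makes no claim about classes containing only gradients, about transformations changing with $n$, or about procedures with additional memory.

## CHAPTER 2

## ALMOST SURE CONVERGENCE

### 2.1 Basic Assumptions and Notations:

Throughout, $d\ge2$. The $V_n$ are independent copies of a vector $V$, whose coordinates are independent copies of a random variable $Z$. The distribution $G$ of $Z$ has a positive, symmetric, absolutely continuous density $g$, and $\sigma^2=EZ^2\le\infty$.

We write $x\cdot y$ and $|x|$ in $R^d$, and $\langle\ ,\ \rangle$ and $\|\ \|$ in $L^2$ spaces. The letter $K$ denotes constants. Put $L_t(y)=g(y-t)/g(y)$. We assume that

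$$L_t\in L^2(G)\ \text{ for all } t\in R,\qquad \|L_t-1\|=O(|t|)\ \text{ as } t\to0. \tag{2.1.1}$$

This holds for the normal density and whenever $\log g$ is Lipschitz. It therefore covers the double exponential, logistic, Student and Cauchy densities.

Let $\psi=-g'/g$. The quotients $(L_t-1)/t$ are bounded in $L^2(G)$ near $t=0$ and tend to $\psi$ a.e. Hence $I(g)=\|\psi\|^2<\infty$, and they also tend to $\psi$ weakly.

### 2.2 Definition:

Let $\mathcal F$ be the class of Lipschitz $C^1$ functions satisfying (1.2) for some $\theta$. For a Borel function $h:R^d\to R^d$ put $\Psi(t)=Eh(t+V)$. Let $\mathcal K$ be the class of those $h$ for which

(i) $E|h(t+V)|^2\le K(1+|t|^2)$, and the variables $|h(t+V)|^2$ are uniformly integrable for $t$ near $0$;

(ii) $\Psi(0)=0$, and $H=\Psi'(0)$ satisfies $Hx\cdot x>0$ for $x\ne0$.

The derivative in (ii) exists. Indeed, finite Fisher information and locally bounded second moments imply that $\Psi$ is $C^1$ and may be differentiated under the integral sign (Ibragimov and Has'minskii (1981), Lemma I.7.2). In particular,

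$$H_{ik}=\int h_i(y)\psi(y_k)\,G^d(dy).$$

We say that $h\in\mathcal K$ *preserves convergence*, and write $h\in\mathcal C$, if $X_n\to\theta$ a.s. for every $f\in\mathcal F$, every constant $X_1$, and all positive gains with $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

### 2.3 Lemma:

*Let $h\in\mathcal K$. Let $\mathcal O$ be a point or a simple closed regular $C^2$ curve in $R^d$. Suppose that $\tau:\mathcal O\to R^d$ is $C^1$ and that, for all $x\in\mathcal O$,*

$$\tau(x)\cdot x>0,\qquad \Psi(\tau(x))\text{ is tangent to }\mathcal O\text{ at }x. \tag{2.3.1}$$

*(For a point, tangent means zero.) Then $h\notin\mathcal C$.*

**Proof:** Choose $\epsilon>0$ so small that, within distance $3\epsilon$ of $\mathcal O$, the nearest point projection $\pi$ is $C^1$ and $\tau(\pi x)\cdot x>0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 within distance $\epsilon$ of $\mathcal O$ and to 0 beyond distance $2\epsilon$. Put

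$$f(x)=\chi(x)\tau(\pi x)+(1-\chi(x))x .$$

Then $f(x)\cdot x>0$ for $x\neq0$, and $f(x)=x$ outside a compact set not containing 0. Thus $f\in\mathcal F$ with $\theta=0$.

The function $\rho(x)=|x-\pi x|^2$ has gradient $2(x-\pi x)$, which is $C^1$ and is normal to $\mathcal O$ at $\pi x$. Let $U\ge 0$ be a smooth function of $\rho$ which vanishes on $\mathcal O$ and equals 1 at distance $\epsilon$ or more. Then $U$ has bounded second derivatives, and $\nabla U(x)\cdot\Psi(f(x))=0$ for all $x$.

Take $X_1\in\mathcal O$, and let $N$ be the first time at which the distance of $X_n$ from $\mathcal O$ is at least $\epsilon$. Taylor's formula and 2.2(i) give

$$P(N\le n)\le EU(X_{n\wedge N})\le K\sum_k a_k^2 .$$

For $a_k=a/(k+n_0)$ with $n_0$ large, the right side is less than 1. On $\{N=\infty\}$ the sequence $X_n$ stays away from 0. Q.E.D.

### 2.4 Theorem:

*A transformation $h\in\mathcal K$ preserves convergence if and only if $H$ is symmetric and*

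$$\Psi(t)=\phi(t)Ht\quad\text{for all }t\in R^d,\text{ with a scalar }\phi(t)>0. \tag{2.4.1}$$

**Proof:** *Sufficiency.* With $\phi(0)=1$, the function $\phi$ is continuous. Let $\theta=0$ and $q_n=H^{-1}X_n\cdot X_n$. Then

$$E[q_{n+1}\mid X_1,\dots,X_n]\le(1+Ka_n^2)q_n+Ka_n^2-2ca_n\phi(f(X_n))|X_n|^2 .$$

By the almost supermartingale theorem of Robbins and Siegmund (1971), a.s. $q_n$ converges and $\sum a_n\phi(f(X_n))|X_n|^2<\infty$. Along a bounded path, $\phi(f(X_n))$ is bounded away from zero. Hence $\liminf|X_n|=0$, and $q_n\to0$.

*Necessity.* Let $h\in\mathcal C$. First, $\Psi(t)\neq0$ for $t\ne0$, since otherwise Lemma 2.3 applies with $\mathcal O=\{t\}$ and $\tau=t$.

Let $\Psi^{-1}$ be the $C^1$ inverse of $\Psi$ near 0, and put $B=H^{-1}$. Suppose that a compact $C^2$ arc with unit tangent $w(x)$ satisfies $Bw(x)\cdot x<0$. Then

$$\tau(x)=\Psi^{-1}(-\eta w(x))=-\eta Bw(x)+o(\eta) \tag{2.4.2}$$

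satisfies (2.3.1) on the arc for all small $\eta>0$.

(a) *$H$ is symmetric.* Otherwise there are orthonormal $e,e'$ with $k=Be\cdot e'-Be'\cdot e>0$. Consider the ellipse $Bx\cdot x=1$ in their plane, parametrized as $\gamma(s)=r(s)(e\cos s+e'\sin s)$. We have

$$B\gamma\cdot\gamma'+B\gamma'\cdot\gamma=0,\qquad B\gamma\cdot\gamma'-B\gamma'\cdot\gamma=kr^2 .$$

Thus $B\gamma'\cdot\gamma<0$ on the whole ellipse. By (2.4.2) and Lemma 2.3, $h\notin\mathcal C$, a contradiction.

(b) *Reduction.* Replace $\Psi$ by $t\mapsto H^{-1/2}\Psi(H^{-1/2}t)$. A solution of (2.3.1) for the new map gives one for the old map, on multiplying points by $H^{1/2}$ and values of $\tau$ by $H^{-1/2}$. We may therefore suppose that $H=\mathrm{Id}$.

If (2.4.1) fails, the angle between $\Psi(t_0)$ and $t_0$ is positive for some $t_0\ne0$. The angle between $\Psi(rt_0)$ and $t_0$ is continuous in $r>0$ and tends to 0 with $r$. After shortening $t_0$, it is at most $\pi/4$ for $0<r\le1$ and still positive at $r=1$.

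Choose orthonormal coordinates with $t_0=-|t_0|e_2$, and put $\omega(r)=\Psi(rt_0)/\Psi_2(rt_0)$. With a suitable choice of $e_1$,

$$\omega_2=1,\qquad|\omega-e_2|\le1,\qquad\omega(0+)=e_2,\qquad\omega_1(1)=2\delta\in(0,1].$$

(c) *An arc which moves outward.* Put $M=2/\delta\ge4$, and let $r_0>0$ be small. Take a smooth $r:[-2,-1]\to[r_0,1]$ which equals $r_0$ near both endpoints and equals 1 outside a set of length $\delta/2$. Define

$$\gamma(s)=Me_1-2e_2+\int_{-2}^s\omega(r(u))\,du,\qquad\tau(\gamma(s))=r(s)t_0 .$$

Since $\gamma_2(s)=s<0$, (2.3.1) holds on this arc. Also $\gamma_1(-1)\ge M+\delta$, so that

$$|\gamma(-1)|^2\ge M^2+5>|\gamma(-2)|^2 .$$

The arc begins and ends with straight pieces. Since $|\gamma|\le M+4$ and $\omega(0+)=e_2$, we have $\gamma'\cdot\gamma<0$ on these pieces if $r_0$ is small.

(d) *Closing the arc.* Use as coordinates the polar angle $\vartheta$ of $(x_1,x_2)$, the number $\log|x|$, and the vector $z=(x_3,\dots,x_d)/(x_1^2+x_2^2)^{1/2}$. We have $\gamma_1\ge3$ and $\gamma_1\gamma_2'-\gamma_2\gamma_1'\ge1$. Hence the arc is a $C^2$ graph over an interval of $\vartheta$ shorter than $\pi$.

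Extend $z$ and $\log|x|$ to $C^2$ functions of $\vartheta$ with period $2\pi$. By (c), this can be done so that $\log|x|$ has negative derivative on the whole added arc, including its endpoints. We obtain a simple closed $C^2$ curve.

On the added arc define $\tau$ by (2.4.2), with a sufficiently small constant $\eta_1<\eta_0=|\Psi(r_0t_0)|$. On the two straight pieces, $\tau$ already has the form (2.4.2) with $\eta=\eta_0$. Modify it there by letting $\eta$ pass smoothly from $\eta_0$ to $\eta_1$. On these pieces $\tau/\eta\to-e_2$ as $r_0\to0$, uniformly in $0<\eta\le\eta_0$. So $\tau\cdot x>0$ persists if $r_0$ was chosen small enough.

Thus (2.3.1) holds on the closed curve with a $C^1$ function $\tau$, and Lemma 2.3 gives a contradiction. Q.E.D.

The functions $f$ used in this proof equal $x-\theta$ near $\theta$. Exact knowledge of the slope at the root would therefore not enlarge $\mathcal C$.

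### 2.5 Corollary:

*No bounded $h\in\mathcal K$ of the form $h(y)=(h_1(y_1),\dots,h_d(y_d))$ preserves convergence. This applies to the sign procedure of Fabian (1960) and to the coordinatewise versions of Abdelhamid's Examples 5.12–5.15.*

**Proof:** Here $H$ is diagonal, and (2.4.1) would give $\Psi_1(t_1)/(H_{11}t_1)=\Psi_2(t_2)/(H_{22}t_2)$ for all nonzero $t_1,t_2$. Then $\Psi_1$ would be a nonzero linear function, although it is bounded. Q.E.D.

## CHAPTER 3

## A LOWER BOUND FOR THE ASYMPTOTIC VARIANCE

### 3.1 The criterion:

Let $h\in\mathcal C$, and let $f\in\mathcal F$ have $f'(\theta)=\beta\,\mathrm{Id}$. Take $a_n=a/n$, and suppose that all eigenvalues of $A=a\beta H$ exceed $\frac12$. Put $S=Eh(V)h(V)^T$.

Condition 2.2(i) gives convergence of the conditional covariances and the Lindeberg condition. The normality theorem of Fabian (1968), after the usual localization, then shows that $n^{1/2}(X_n-\theta)$ is asymptotically $N(0,\Sigma)$, where

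$$(A-\tfrac12\mathrm{Id})\Sigma+\Sigma(A-\tfrac12\mathrm{Id})=a^2S .$$

Put $\Sigma_0=\beta^{-2}H^{-1}SH^{-1}$. The difference $\Sigma-\Sigma_0$ solves the same equation with right side $(A-\mathrm{Id})\Sigma_0(A-\mathrm{Id})$, and is therefore nonnegative definite. The value $\Sigma_0$ is attained by using $H^{-1}h\in\mathcal C$ with $a=1/\beta$. Accordingly we define

$$v(h)=\frac1d\,E|H^{-1}h(V)|^2,\qquad v_d=\inf_{h\in\mathcal C}v(h).$$

For $d=1$ the first expression is Abdelhamid's criterion $S_0^2(h)/H^2(h)$. If $\sigma<\infty$, the identity belongs to $\mathcal C$ and has $v=\sigma^2$.

### 3.2 Notations:

For $u\in L^2(G)$ put

$$Tu(t)=Eu(t+Z)=\langle u,L_t\rangle .$$

Let $\mathcal H$ be the closed linear span of the $L_t$. Projecting $u$ on $\mathcal H$ does not change $Tu$, and $T$ is one-to-one on $\mathcal H$. By §2.1, $\mathcal H$ contains $1$ and $\psi$, and $(Tu)'(0)=\langle u,\psi\rangle$.

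For $u,j\in\mathcal H$ write $j=Du$ if

$$Tj(t)=t\,Tu(t)\quad\text{for all }t. \tag{3.2.1}$$

This defines a closed linear operator $D$. It is one-to-one because $Tu$ is continuous at 0. Let $\mathcal H_0$ be the closure of its domain.

Let $\mathcal S_0$ be the set of real Schwartz functions $\varphi$ with $\varphi(0)=1$ and with compactly supported Fourier transform.

### 3.3 Lemma:

*Let $\varphi\in\mathcal S_0$. For all large $b$ there are bounded functions $u,j$ with $Tu(t)=\varphi(t/b)$, $Tj(t)=t\varphi(t/b)$, and*

$$\sup_y\Big(|u(y)-\varphi(y/b)|+b^{-1}|j(y)-y\varphi(y/b)|\Big)\le K_\varphi\,E\min(1,Z^2/b^2). \tag{3.3.1}$$

*In particular $1\in\mathcal H_0$.*

**Proof:** Since $\hat g(0)\ne0$, Wiener's local inversion lemma gives an integrable $\kappa$ with $\hat\kappa\hat g=1$ near 0. By symmetry $\kappa$ may be taken real.

Let $k(y)$ be either $\varphi(y/b)$ or $(y/b)\varphi(y/b)$. For large $b$ we have $T(\kappa*k)=g*\kappa*k=k$, and so $\kappa*k-k=\kappa*(k-g*k)$. By symmetry of $Z$,

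$$|k(y)-g*k(y)|=\tfrac12\big|E[2k(y)-k(y+Z)-k(y-Z)]\big|\le K\,E\min(1,Z^2/b^2).$$

Take $u=\kappa*k$ in the first case and $j=b\,\kappa*k$ in the second.

The projections of $u$ and $j$ on $\mathcal H$ satisfy (3.2.1), and $u\to1$ in $L^2(G)$ as $b\to\infty$. Q.E.D.

### 3.4 Definition:

Regard $D$ as a densely defined operator from $\mathcal H_0$ to $\mathcal H$, and put $Q=D^*D$. Then $Q$ is self-adjoint, nonnegative and one-to-one. Its spectral measure $\mu$ at the unit vector $1$ is thus a probability measure on $(0,\infty)$.

Let $\Lambda,\Lambda_1,\Lambda_2,\dots$ be independent with distribution $\mu$, and put

$$J_k=E\,\frac k{\Lambda_1+\dots+\Lambda_k},\qquad k\ge1.$$

We also need the Barankin bound, taken to be $\infty$ if the set below is empty:

$$\sigma_*^2=\inf\{\|j\|^2: Tj(t)=t\text{ for all }t\}.$$

In the polar decomposition $D=WQ^{1/2}$, the map $W:\mathcal H_0\to\mathcal H$ is an isometry. We obtain two isometries from $L^2(\mu)$ into $\mathcal H$,

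$$\iota x=x(Q)1,\qquad\iota'x=W\iota x .$$

If $x$ and $\sqrt\lambda\,x$ belong to $L^2(\mu)$, then $D\iota x=\iota'(\sqrt\lambda\,x)$.

Finally, call $(p,q)\in\mathcal H\times\mathcal H$ a *dual pair* if $\langle Du,p\rangle=\langle u,q\rangle$ for all $u$ in the domain of $D$.

### 3.5 Lemma:

*(i) The dual pairs form the closed linear span of the pairs $(L_t,tL_t)$.*

*(ii) $(\psi,1)$ is a dual pair. So is $(\iota'x,\iota(\sqrt\lambda\,x))$ whenever $x,\sqrt\lambda\,x\in L^2(\mu)$.*

*(iii) $W^*\psi=\iota(\lambda^{-1/2})$, $\ E\Lambda^{-1}\le I(g)$, and $E\Lambda=\sigma_*^2$.*

**Proof:** By (3.2.1), the pairs $(Du,-u)$ form the orthogonal complement of the pairs $(L_t,tL_t)$ in $\mathcal H\times\mathcal H$. Taking complements again gives (i).

Differentiating (3.2.1) at 0 gives $\langle Du,\psi\rangle=\langle u,1\rangle$. Also

$$\langle Du,W\iota x\rangle=\langle Q^{1/2}u,\iota x\rangle=\langle u,\iota(\sqrt\lambda\,x)\rangle .$$

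This proves (ii).

The identity for $\psi$ reads $\langle Q^{1/2}u,W^*\psi\rangle=\langle u,1\rangle$. By self-adjointness, $Q^{1/2}W^*\psi=1$. Hence $W^*\psi=Q^{-1/2}1$ and $E\Lambda^{-1}=\|W^*\psi\|^2\le I(g)$.

Lastly, $E\Lambda$ is finite exactly when $1$ is in the common domain of $Q^{1/2}$ and $D$. In that case $E\Lambda=\|D1\|^2=\sigma_*^2$, and otherwise $\sigma_*^2=\infty$. Q.E.D.

### 3.6 Theorem:

*Let $\mathcal P$ be the set of all $h$ with $E|h(V)|^2<\infty$ such that, for all $i,k$ and $t$,*

$$t_k\Psi_i(t)=t_i\Psi_k(t),\qquad\int h_i(y)\psi(y_i)\,G^d(dy)=1. \tag{3.6.1}$$

*Then*

$$\min_{h\in\mathcal P}\ \frac1d\,E|h(V)|^2=\frac1{J_d}.$$

*Consequently $v(h)\ge1/J_d$ for every $h\in\mathcal C$.*

**Proof:** Let $h\in\mathcal P$. Since $\Psi_i(t)=\langle h_i,L_{t_1}\otimes\dots\otimes L_{t_d}\rangle$, the first condition gives

$$\langle h_1,\,p\otimes q'\otimes w\rangle=\langle h_2,\,q\otimes p'\otimes w\rangle \tag{3.6.2}$$

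for $(p,q)=(L_{t_1},t_1L_{t_1})$, $(p',q')=(L_{t_2},t_2L_{t_2})$ and $w=L_{t_3}\otimes\dots\otimes L_{t_d}$. The factor $w$ is absent if $d=2$.

Both sides are linear and continuous in each of $(p,q)$, $(p',q')$ and $w$. By Lemma 3.5(i), (3.6.2) holds for any two dual pairs and any $w\in\mathcal H^{\otimes(d-2)}$.

Let $\iota_i:L^2(\mu^d)\to L^2(G^d)$ be the tensor product isometry with $\iota'$ in place $i$ and $\iota$ in the other places. Put $\tilde h_i=\iota_i^*h_i$, so that $\|\tilde h_i\|\le\|h_i\|$.

Let $x_1,\dots,x_d$ be indicators of bounded Borel sets. Apply (3.6.2) to the dual pairs formed from $x_1$ and $x_2$ in Lemma 3.5(ii), with $w=\iota x_3\otimes\dots\otimes\iota x_d$. We get

$$\int\big(\sqrt{\lambda_2}\,\tilde h_1-\sqrt{\lambda_1}\,\tilde h_2\big)\prod_k x_k(\lambda_k)\,d\mu^d=0 .$$

Thus $\sqrt{\lambda_2}\,\tilde h_1=\sqrt{\lambda_1}\,\tilde h_2$ a.e., and the same holds for any two indices. There is therefore a single function $F$ with $\tilde h_i=\sqrt{\lambda_i}\,F$ for all $i$. Hence

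$$E|h(V)|^2\ge\int(\lambda_1+\dots+\lambda_d)F^2\,d\mu^d. \tag{3.6.3}$$

Next we determine the mean of $F$. Put $\psi_0=\iota'(\lambda^{-1/2})$. By Lemma 3.5, both $(\psi,1)$ and $(\psi_0,1)$ are dual pairs. Apply (3.6.2) with $(p,q)=(\psi-\psi_0,0)$, $(p',q')=(\psi,1)$ and $w=1$. Its right side vanishes, so

$$1=\langle h_1,\psi\otimes1\otimes\dots\otimes1\rangle=\langle h_1,\psi_0\otimes1\otimes\dots\otimes1\rangle=\int\tilde h_1\lambda_1^{-1/2}\,d\mu^d=\int F\,d\mu^d .$$

The Schwarz inequality and (3.6.3) now give $1\le E|h(V)|^2\,J_d/d$.

To attain this bound, take

$$F^*=\frac{d}{J_d\,(\lambda_1+\dots+\lambda_d)},\qquad h_i^*=\iota_i(\sqrt{\lambda_i}\,F^*).$$

Then $E|h^*(V)|^2=d/J_d$. By Lemma 3.5(iii), the integrals in (3.6.1) equal $\int F^*d\mu^d=1$.

It remains to check the first condition in (3.6.1). If $F^*$ is replaced by a product $\prod x_k(\lambda_k)$ of indicators of bounded sets, the construction gives $\Psi_i(t)=t_i\prod_kT\iota x_k(t_k)$, and the condition holds. Such products span a dense subspace of $L^2((\sum\lambda_i)\mu^d)$. The condition is linear and is preserved under $L^2(G^d)$ limits, so $h^*\in\mathcal P$.

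Finally, if $h\in\mathcal C$, then $H^{-1}h\in\mathcal P$ by Theorem 2.4. Q.E.D.

Call $g$ *complete* if every $u$ which is integrable with mean zero under all translates of $G$ vanishes a.e.

### 3.7 Theorem:

*We have $I(g)\ge J_1\ge J_2\ge\cdots$ and $J_d\to1/\sigma_*^2$. If $g$ is complete, then $\sigma_*=\sigma$ and*

$$\lim_{d\to\infty}v_d=\sigma^2\le\infty .$$

*If $g$ is complete and not normal, then $v_d>1/I(g)$ for every $d\ge2$.*

**Proof:** The first inequality is in Lemma 3.5. A mean of $k+1$ numbers is the average of the $k+1$ means obtained by leaving one out. Jensen's inequality therefore gives $J_{k+1}\le J_k$, strictly unless $\Lambda$ is constant.

The variables $d/\sum\Lambda_i$ tend a.s. to $1/E\Lambda$. They are dominated by the uniformly integrable averages $d^{-1}\sum\Lambda_i^{-1}$. Hence $J_d\to1/\sigma_*^2$.

Let $g$ be complete, and let $j\in L^2(G)$ satisfy $Tj(t)=t$. For each $s$, the function $j(\cdot+s)-j-s$ has mean zero under all translates, so it vanishes a.e. Thus $j(y)-y$ is a.e. constant, and the constant is 0 by symmetry. This proves $\sigma_*=\sigma$. The limit of $v_d$ follows from $1/J_d\le v_d\le\sigma^2$.

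If $J_2=I(g)$, then $\Lambda$ is constant and $\sigma^2I(g)=1$. Equality then holds in the Schwarz inequality for $E[Z\psi(Z)]=1$. So $\psi$ is linear and $g$ is normal. Q.E.D.

### 3.8 Remark:

The following densities are complete, for well-known reasons. Suppose that $Tu=0$.

- For the normal density, use uniqueness of Laplace transforms.
- For the double exponential density, $u=Tu-(Tu)''$ in the sense of distributions.
- For the logistic density, $Tu(\log z)=z\int_0^\infty u(\log x)(x+z)^{-2}dx$, and uniqueness of Stieltjes transforms applies.
- For Student's densities, including the Cauchy, $\hat g$ is positive and is smooth away from 0. Any $\varphi$ with $\hat\varphi\in C_c^\infty(R\setminus\{0\})$ thus equals $g*k$ for a Schwartz function $k$, and $\int u\varphi=\int k\,Tu=0$. So $u$ is a polynomial. Since $T$ preserves leading terms, $u=0$.

## CHAPTER 4

## OPTIMAL TRANSFORMATIONS

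The minimizer in Theorem 3.6 has $\Psi(t)=\phi(t)t$. To belong to $\mathcal C$ it must also have $\phi>0$ and satisfy 2.2(i), and we do not claim this for general $g$. For normal errors the identity attains the bound. For complete $g$ with finite variance it does so as $d\to\infty$. We now turn to heavy tails.

### 4.1 Theorem: (Cauchy errors)

*Let $g(y)=1/(\pi(1+y^2))$. Then $\Lambda$ is distributed as $1+Z^2$. For every $d\ge2$ the transformation (1.3) belongs to $\mathcal C$ and minimizes $v(h)$ over $\mathcal C$, and*

$$\frac1{v_d}=J_d=E\,\frac d{d+|V|^2}=d\int_0^\infty(\operatorname{erfc}\sqrt s)^d\,ds. \tag{4.1.1}$$

**Proof:** By completeness, $\mathcal H=L^2(G)$. Let $P_b(y)=b/(\pi(b^2+y^2))$. Convolution with $P_b$ takes $1/(y+ic)$ to $1/(y+i(b+c))$ for $b,c>0$. Separating real and imaginary parts, it takes

$$\frac{y}{c^2+y^2}\ \text{ to }\ \frac y{(b+c)^2+y^2},\qquad\frac c{c^2+y^2}\ \text{ to }\ \frac{b+c}{(b+c)^2+y^2}. \tag{4.1.2}$$

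For $c>1$ put $u_c(y)=1/(c^2+y^2)$. The case $b=1$ shows that

$$Du_c=(1+1/c)\,y\,u_c. \tag{4.1.3}$$

Next,

$$\frac{L_t(y)-1}t=\frac{y}{1+(y-t)^2}+\frac{y-t}{1+(y-t)^2},$$

and this function has norm $2^{-1/2}$ for every $t\neq0$. Applying (4.1.2) once more gives

$$Du_c=\frac1c\int\frac{L_t-1}t\,P_{c-1}(t)\,dt .$$

For $u$ in the domain of $D$, (3.2.1) and Fubini's theorem now yield

$$\langle Du,Du_c\rangle=\frac1c\int Tu(t)\,P_{c-1}(t)\,dt=\frac1c\int u(y)P_c(y)\,dy=\langle u,(1+y^2)u_c\rangle. \tag{4.1.4}$$

Put $z=c^2-1$. Since $(1+y^2)u_c=1-zu_c\in\mathcal H_0$, (4.1.4) says that $(Q+z)u_c=1$. Hence

$$E(\Lambda+z)^{-1}=\langle u_c,1\rangle=E(1+Z^2+z)^{-1}\quad\text{for all }z>0 .$$

This identifies the law of $\Lambda$. The formulas for $J_d$ follow, because $Ee^{-s(1+Z^2)}=\operatorname{erfc}\sqrt s$.

Now let $h$ be given by (1.3), and put $u(y)=1/(d+|y|^2)$. As a function of $y_i$ alone, $u$ is $u_c$ with $c^2=d+|y|^2-y_i^2$, and by (4.1.3) $h_i$ is $Du_c$. Integrating first over the $i$-th coordinate gives

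$$\Psi(t)=t\,Eu(t+V).$$

Since $h$ is bounded and $u>0$, Theorem 2.4 shows that $h\in\mathcal C$, with $H=Eu(V)\,\mathrm{Id}$.

By (4.1.4), $\int h_i^2\,dG^d=\int(1+y_i^2)u^2\,dG^d$. Summing over $i$ gives $E|h(V)|^2=Eu(V)$. Therefore $v(h)=1/(d\,Eu(V))=1/J_d$, which is the least possible value by Theorem 3.6. Q.E.D.

### 4.2 Theorem: (regularly varying errors)

*In addition to §2.1, let $g$ be regularly varying at infinity with index $-1-\alpha$, where $0<\alpha<2$. Define $b_d$ by $P(|Z|>b_d)=1/d$. Then, as $d\to\infty$,*

$$v_d\sim\frac1{J_d}\sim\frac{\Gamma(1-\alpha/2)^{2/\alpha}}{\Gamma(1+2/\alpha)}\cdot\frac{b_d^2}d. \tag{4.2.1}$$

**Proof:** We use the standard theory of regular variation (Bingham, Goldie and Teugels (1987), Chapter 1). Put

$$\bar G(b)=P(|Z|>b),\qquad g_b(y)=bg(by),\qquad m(y)=\tfrac\alpha2|y|^{-1-\alpha}.$$

As $b\to\infty$, $g_b/\bar G(b)\to m$ locally uniformly away from 0. Also $EF(Z/b)/\bar G(b)\to\int Fm$ for every bounded continuous $F$ which is $O(y^2)$ at 0. In particular, the right side of (3.3.1) is $O(\bar G(b))$.

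Let $(u_1,j_1)$ and $(u_2,j_2)$ correspond to $\varphi_1,\varphi_2\in\mathcal S_0$ in Lemma 3.3. Since $\langle u_k,1\rangle=Tu_k(0)=1$, we obtain

$$
\begin{aligned}
\langle u_1,u_2\rangle-1=\langle1-u_1,1-u_2\rangle&=\bar G(b)\Big[\int(1-\varphi_1)(1-\varphi_2)m+o(1)\Big],\\
\langle j_1,j_2\rangle&=b^2\bar G(b)\Big[\int y^2\varphi_1\varphi_2\,m+o(1)\Big].
\end{aligned}\tag{4.2.2}
$$

(a) *Comparison of $\Lambda$ with $Z^2$.* By the spectral theorem,

$$k(b):=E\frac\Lambda{b^2+\Lambda}=\min_u\big(\|1-u\|^2+b^{-2}\|Du\|^2\big).$$

We claim that

$$\frac{k(b)}{\bar G(b)}\to\int\frac{y^2}{1+y^2}\,m(y)\,dy. \tag{4.2.3}$$

Projection on $\mathcal H$ does not increase norms. So by (4.2.2) the upper limit is at most $\int[(1-\varphi)^2+y^2\varphi^2]m$ for each $\varphi\in\mathcal S_0$. By density the same holds for every Schwartz function with $\varphi(0)=1$. Taking $\varphi=e^{-\epsilon y^2}/(1+y^2)$ and letting $\epsilon\to0$ gives the upper bound in (4.2.3).

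For the lower bound, let $\zeta$ be continuous with compact support in $R\setminus\{0\}$, and put $p_\zeta=\int L_{bt}\,\zeta(t)\,dt$. By (3.2.1),

$$\int t\zeta(t)\,dt=\langle1-u,p_{t\zeta}\rangle+b^{-1}\langle Du,p_\zeta\rangle .$$

The Schwarz inequality gives

$$\Big(\int t\zeta\Big)^2\le k(b)\big(\|p_{t\zeta}\|^2+\|p_\zeta\|^2\big).$$

Furthermore,

$$\bar G(b)\|p_\zeta\|^2=\bar G(b)\int\frac{(g_b*\zeta)^2}{g_b}\to\int\frac{\zeta^2}m .$$

To verify this limit, take a compact neighborhood of the support of $\zeta$ which excludes 0. On it the integrand, multiplied by $\bar G(b)$, converges uniformly. For $y$ outside it and $t$ in the support, $|y|\le K|y-t|$. Potter's bounds and the positivity and continuity of $g$ then give $g_b(y-t)\le Kg_b(y)$. The outside part is therefore at most $K\bar G(b)\int|g_b*\zeta|$, which tends to 0.

The lower limit in (4.2.3) is thus at least $(\int t\zeta)^2/\int(1+t^2)\zeta^2/m$. Cutoffs of $\zeta=tm/(1+t^2)$ complete the proof of (4.2.3).

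(b) *The value of $J_d$.* By (4.2.3), $E[\Lambda/(x+\Lambda)]\sim E[Z^2/(x+Z^2)]$ as $x\to\infty$, and both are regularly varying. They are the Laplace–Stieltjes transforms of $N(s)=1-Ee^{-s\Lambda}$ and of $1-Ee^{-sZ^2}$. By Karamata's Tauberian theorem, these two functions are asymptotically equal as $s\to0$. Hence

$$d\,N(s/b_d^2)\to\ell(s):=\int(1-e^{-sy^2})m=\Gamma(1-\alpha/2)s^{\alpha/2}.$$

Let $\xi$ be a positive stable variable with $Ee^{-s\xi}=e^{-\ell(s)}$. Then

$$\frac{b_d^2J_d}d=\int_0^\infty\big(1-N(s/b_d^2)\big)^d ds\to\int_0^\infty e^{-\ell(s)}ds=E\xi^{-1}=\frac{\Gamma(1+2/\alpha)}{\Gamma(1-\alpha/2)^{2/\alpha}}.$$

To justify the limit, fix a small $\epsilon>0$. For $1\le s\le\epsilon b_d^2$, Potter's bounds dominate the integrand by $\exp(-s^{\alpha/4}/K)$. The range $s>\epsilon b_d^2$ contributes at most $b_d^2(1-N(\epsilon))^{d-1}E\Lambda^{-1}$, which tends to 0 because $b_d$ grows polynomially.

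(c) *Attainment within $\mathcal C$.* Fix finitely many strictly positive $\varphi_k\in\mathcal S_0$ and numbers $c_k>0$. Take $u_k,j_k$ from Lemma 3.3 with $b=b_d$, and put

$$h_i(y)=\sum_kc_k\,j_k(y_i)\prod_{l\ne i}u_k(y_l).$$

This transformation is bounded and has $\Psi(t)=t\sum_kc_k\prod_l\varphi_k(t_l/b_d)$. So $h\in\mathcal C$, with $H=(\sum c_k)\mathrm{Id}$. Also

$$E|h(V)|^2=d\sum_{k,l}c_kc_l\langle j_k,j_l\rangle\langle u_k,u_l\rangle^{d-1}.$$

By (4.2.2),

$$\limsup_{d\to\infty}\frac{d\,v_d}{b_d^2}\le\frac{\sum_{k,l}c_kc_l\,\big(\int y^2\varphi_k\varphi_l\,m\big)\exp\int(1-\varphi_k)(1-\varphi_l)m}{(\sum_kc_k)^2}. \tag{4.2.4}$$

Each function $e^{-sy^2}$, $s>0$, is a limit in the Schwartz topology of strictly positive members of $\mathcal S_0$. To see this, convolve it with a nonnegative Schwartz approximate identity having compactly supported Fourier transform, and normalize. Thus (4.2.4) also holds for $\varphi_k=e^{-s_ky^2}$.

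For this choice, the two integrals in (4.2.4) are $\ell'(s_k+s_l)$ and $\ell(s_k)+\ell(s_l)-\ell(s_k+s_l)$. The right side therefore equals

$$\frac{E[\xi\,p(\xi)^2]}{(Ep(\xi))^2},\qquad\text{where } p(x)=\sum_kc_ke^{\ell(s_k)}e^{-s_kx}.$$

Choose $p(x)=n^{-1}\sum_{k=1}^{n^2}e^{-kx/n}$. Then $p(x)\le1/x$, and $p(x)\to1/x$ as $n\to\infty$. By dominated convergence the ratio tends to $1/E\xi^{-1}$. Together with (b) and $v_d\ge1/J_d$, this proves (4.2.1). Q.E.D.

## CHAPTER 5

## ASYMPTOTIC RELATIVE EFFICIENCY

### 5.1 Example:

Let $g(y)=\frac12e^{-|y|}$, so that $\sigma^2=2$. For $d=1$ the sign procedure is twice as efficient as the original RM procedure (Abdelhamid (1971), Table II). In dimension $d$, the greatest efficiency within $\mathcal C$ relative to the RM procedure satisfies

$$\frac{\sigma^2}{v_d}\le1+\frac{29/16+o(1)}d .$$

**Proof:** We have $\|L_t\|\le e^{|t|/2}$. Integrating the pairs $(L_t,tL_t)$ against $\operatorname{sign}(t)e^{-|t|}dt$ gives the dual pair $(y,q)$ with $q(y)=(1+|y|+y^2)/2$. Since $D1=y$, the vector $Q1$ is the projection of $q$ on $\mathcal H_0$. Thus $E\Lambda^2\le\|q\|^2=45/4$, and $\operatorname{Var}\Lambda\le29/4$.

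Put $S'=\Lambda_2+\dots+\Lambda_d$. By exchangeability, and because $E[(\sigma^2-\Lambda_1)/(S'+\sigma^2)]=0$,

$$\sigma^2J_d-1=d\,E\frac{\sigma^2-\Lambda_1}{S'+\Lambda_1}=d\,E\frac{(\sigma^2-\Lambda_1)^2}{(S'+\Lambda_1)(S'+\sigma^2)}\le d\operatorname{Var}\Lambda\;E(S')^{-2}.$$

The variables $((d-1)/S')^2$ tend a.s. to $\sigma^{-4}=1/4$. They are uniformly integrable, being dominated by the averages of $(\Lambda_i\Lambda_k)^{-1}$ over $2\le i<k\le d$. The claim now follows from Theorem 3.6. Q.E.D.

### 5.2 Comparison for some error distributions:

Table I compares $v_d$ with the Cramér–Rao bound, which the optimal transformation attains when $d=1$. The densities are in standard form, and limits are taken as $d\to\infty$. The entries follow from Theorems 3.7, 4.1 and 4.2.

**TABLE I**

| Distribution of errors | $1/I(g)$ | $v_d$ | Efficiency $1/(I(g)v_d)$ |
|---|---|---|---|
| Normal | $1$ | $1$ for all $d$ | $1$ |
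| Double exponential | $1$ | $\to2$ | $\to1/2$ |
| Logistic | $3$ | $\to\pi^2/3$ | $\to9/\pi^2$ |
| Student, $\nu>2$ | $\frac{\nu+3}{\nu+1}$ | $\to\frac\nu{\nu-2}$ | $\to1-\frac{6}{\nu(\nu+1)}$ |
| Student, $\nu<2$ | $\frac{\nu+3}{\nu+1}$ | of order $d^{2/\nu-1}$ | of order $d^{1-2/\nu}$ |
| Cauchy | $2$ | $\sim2d/\pi$ | $\sim\pi/d$ |

For Cauchy errors, (4.1.1) gives $J_2=1-2/\pi$. Already in the plane, the greatest efficiency within $\mathcal C$ is therefore exactly $2-4/\pi\approx0.727$.
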